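# THE BEST POSSIBLE RATE OF A SMOOTHED MINIMUM DISTANCE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed minimum distance method selects a smoothing factor by minimizing the $L_1$ distance between a kernel estimate and a target class. We ask how well it does when the kernel is the best possible square integrable density. For normal and normal mixture classes, the selected kernel estimate can attain a rate $r_n\downarrow0$ if and only if $\sum_n n^{-1}(n^{2/5}r_n)^{-5/4}<\infty$. In particular, no such kernel gives the rate $n^{-2/5}$. If one kernel is to serve all elementary parametric classes and their subclasses, the same test applies with $1$ in place of $5/4$. Both bounds are attained by adding faint copies of the Epanechnikov kernel at the points $\pm2^j$.

**Keywords and phrases.** Density estimation, minimum distance estimate, choice of kernel, rate of convergence, lower bound, series test.

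**2020 Mathematics Subject Classifications:** Primary 62G07; secondary 62G20.

## 1. Introduction.

A parametric model can be used to tune a kernel estimate: we smooth until the estimate looks as much as possible like a member of the model. This is the method of Cao, Cuevas and Fraiman (1995). Cao and Devroye (1996) proved it consistent when the kernel is suitably unlike the model, and left the size of the error open. The kernel thus has two jobs. It must smooth the data with little bias. It must also leave a trace that the model cannot imitate, for otherwise nothing keeps the smoothing factor small. We ask whether any kernel can do both jobs well, and what the best compromise costs.

To fix the notation, let $X,X_1,\ldots,X_n$ be i.i.d. with density $f$ on the line, and let $\mathcal G$ be a class of densities containing $f$. A *kernel* is a density $K$ with $\int K^2<\infty$. Write $\|u\|=\int|u|$, $K_h(x)=K(x/h)/h$, and
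$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
Let $(g_n,H)$ be any measurable choice from $\mathcal G\times(0,\infty)$ with
$$D_n\stackrel{\rm def}{=}\|f_{nH}-g_n\|\le\inf_{g\in\mathcal G,\,h>0}\|f_{nh}-g\|+\frac1n .$$
The errors of the two resulting estimates are
$$J_n=\|f_{nH}-f\|,\qquad J_n^*=\|g_n-f\|.$$
We call $f$ *regular* if it has finite variance and is absolutely continuous with a derivative of bounded variation. For such $f$, a symmetric kernel of finite variance and the fixed choice $h=n^{-1/5}$ give an error $O_P(n^{-2/5})$. This is our benchmark.

THE DIFFICULTY. The leading term of the bias is a multiple of $f''$. A normal model reproduces this term by increasing its variance, so the criterion does not see it. With the Epanechnikov kernel, both errors turn out to be of order $n^{-2/9}$. Mass in the tails of $K$ makes more of the bias visible. However, mass that is visible at one value of $h$ adds to the invisible bias at all much smaller values. The series test expresses this conflict.

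RELATED RESULTS. We know of no published rate for the joint minimization over $g$ and $h$. Devroye and Penrod (1984) showed that bounded even kernels of compact support cannot beat $n^{-2/5}$ with a deterministic smoothing factor. Devroye and Lugosi (1996) gave a data-based smoothing factor whose expected error is asymptotically within a factor three of the best. The loss found here is therefore not a general price of using the data to choose $h$. Basu and Lindsay (1994) avoid smoothing bias by smoothing the model as well, with $h$ held fixed. The idea of exposing bias through a deliberate mismatch also underlies the double kernel method (Devroye, 1989).

BORROWED TOOLS. The use of sign changes to pass from distribution functions to densities is taken from Cao and Devroye (1996). Lemma 1(c) is Lindeberg's replacement argument. Series of truncated moments like that of Lemma 5 are familiar from the central limit theorem (Friedman, Katz and Koopmans, 1966; Hall, 1982). Lemma 2 combines standard $L_1$ estimates (Devroye and Györfi, 1985) with a device from the proof of Wiener's Tauberian theorem.

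## 2. The main result.

A function *changes sign at most $k$ times* on an interval if the interval can be cut into at most $k+1$ subintervals, on each of which the function is nonnegative or nonpositive. We use three conditions.

(i) There is a $k\ge1$ such that the difference of any two members of $\mathcal G$ changes sign at most $k$ times.

(ii) On some interval $(x^*,\infty)$, $f$ has three continuous derivatives, and $R^3\int_R^\infty|f'''|\to0$ as $R\to\infty$. There is a $k$ such that $g-f-tf''-s$ changes sign at most $k$ times on $(x^*,\infty)$, for all $g\in\mathcal G$ and all constants $s,t\ge0$.

(iii) The density $f$ has three continuous integrable derivatives. The class $\mathcal G$ contains the density of $X+N$ for every normal or constant random variable $N$ independent of $X$.

Conditions (i) and (ii) hold for every parametric class given by an elementary formula (Section 7). Condition (iii) holds for every $f$ in the class of mixtures of a fixed number of normal densities. It also holds when $f$ is normal and $\mathcal G$ contains all normal densities, as the Pearson class does.

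For a positive sequence $r=(r_n)$, put
$$\Sigma_p(r)=\sum_n\frac1{n\,(n^{2/5}r_n)^p}.$$

THEOREM 1.

*I. Let $f$ be regular, assume (i) and (iii), and let $K$ be any kernel. There are numbers $\rho_n\downarrow0$ such that*
$$\Sigma_{5/4}(\rho)<\infty\qquad\text{and}\qquad\mathbf P\{J_n\ge\rho_n\}\to1 .$$
*Hence $n^{2/5}J_n\to\infty$ in probability, and $J_n=O_P(r_n)$ is possible only if $\Sigma_{5/4}(r)<\infty$. If $K$ has finite variance, then $J_n^*/J_n\to1$ in probability.*

*II. Let $r_n\downarrow0$ and $\Sigma_{5/4}(r)<\infty$. There is a continuous symmetric kernel of finite variance, depending only on $r$, such that $J_n+J_n^*=O_P(r_n)$ whenever $f$ is regular and (i)–(iii) hold.*

Thus $n^{-2/5}(\log n)^q$ is an attainable rate for $J_n$ exactly when $q>4/5$. The lower bound concerns each single density $f$, and it allows $K$ to be designed with knowledge of $f$. Section 6 gives the corresponding test without condition (iii).

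Our lower bounds for $J_n$ need no symmetry, continuity or moments of $K$. Those for $J_n^*$ assume that $K$ has finite variance. We claim nothing about signed kernels, or about rates in classes that violate (i), such as the log-concave class.

## 3. Proof of Theorem 1: the lower bound.

The letters $c$ and $C$ denote positive constants, free of $n$ and $h$, which may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. "With high probability" means with probability tending to one.

Let $F$ be the distribution function of $X$ and $F_n$ its empirical version. Let $\nu_n$ be the signed measure $d(F_n-F)$. Recall that $\Delta_n=\sup|F_n-F|=O_P(n^{-1/2})$. The variation, the bias and the visible bias are
$$S_n(h)=\|K_h*\nu_n\|,\qquad B(h)=\|K_h*f-f\|,\qquad d(h)=\inf_{g\in\mathcal G}\|K_h*f-g\|.$$
Let $Y$ have density $K$ and be independent of $X$. Define
$$a(h)=\mathbf E\min(1,|hY|^3),\qquad b(h)=\mathbf E\min(1,|hY|^2),\qquad V(h)=b(h)/h^2 .$$
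The functions $a\le b$ are positive, continuous and nondecreasing, and tend to zero with $h$. The function $V$ is nonincreasing, so $b(\epsilon h)\ge\epsilon^2b(h)$ for $\epsilon\le1$.

LEMMA 1. *Let $f$ be regular. The following hold for all $h>0$.*

*(a) $B(h)\ge c\,b(h)$ and $\|f_{nh}-f\|\ge c\,b(h)-\xi_n$, where $\xi_n=O_P(n^{-1/2})$ does not depend on $h$.*

*(b) If $K$ is symmetric, then $B(h)\le C\,b(h)$.*

*(c) Under (iii), there is a $\gamma_h\in\mathcal G$ with $\|K_h*f-\gamma_h\|\le C\,a(h)$.*

PROOF. (a) Let $\varphi$, $\varphi_n$ and $\chi$ be the characteristic functions of $F$, $F_n$ and $K$. Choose $\tau\in(0,1]$ with $|\varphi|\ge1/2$ on $[0,\tau]$. For $t$ in this interval,
$$\|f_{nh}-f\|\ge|\chi(ht)\varphi_n(t)-\varphi(t)|\ge\tfrac12\mathbf E(1-\cos thY)-|\varphi_n(t)-\varphi(t)|.$$
Average over $t$, and use $1-(\sin u)/u\ge\min(1,u^2)/7$. This gives the second claim, with $c=\tau^2/14$ and $\mathbf E\xi_n\le n^{-1/2}$. Replacing $\varphi_n$ by $\varphi$ gives the first.

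(b) Regularity implies $\|f(\cdot+z)+f(\cdot-z)-2f\|\le C\min(1,z^2)$. Put $z=hY$ and take expectations.

(c) Let $T=hYI_{[|hY|\le1]}$. Let $N$ be normal or constant, with the mean and variance of $T$, and let $\gamma_h$ be the density of $X+N$. We have
$$\mathbf E|N|^3\le(\mathbf EN^4)^{3/4}\le3(\mathbf ET^2)^{3/2}\le3\mathbf E|T|^3 .$$
By Taylor's formula, $\|f(\cdot-z)-f+zf'-z^2f''/2\|\le|z|^3\|f'''\|/6$. As the first two moments of $T$ and $N$ agree,
$$\|K_h*f-\gamma_h\|\le2\mathbf P\{|hY|>1\}+\tfrac46\|f'''\|\,\mathbf E|T|^3\le C\,a(h).\qquad\square$$

LEMMA 2. *Let $f$ be regular. There are constants $c,C$, depending only on $f$ and $K$, with the following property. If $h_n\to0$ and $nh_n\to\infty$, then with high probability*
$$S_n(h_n)\le\frac C{\sqrt{nh_n}}+2\mathbf P\{|h_nY|>1\},\qquad\inf_{h\le h_n}S_n(h)\ge\frac c{\sqrt{nh_n}}.$$

PROOF. For any integrable $M$, the Cauchy–Schwarz inequality with weight $1+x^2$ gives
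$$\mathbf E\|M_h*\nu_n\|\le\frac1{\sqrt n}\int\sqrt{(M_h)^2*f}\le\frac C{\sqrt{nh}}\left(\int(1+h^2y^2)M^2(y)\,dy\right)^{1/2},\tag{1}$$
where $C$ depends only on $\mathbf EX^2$. Changing one observation changes $\|M_h*\nu_n\|$ by at most $2\|M\|/n$. By the Efron–Stein inequality, its variance is at most $2\|M\|^2/n$ (see Devroye, 1991). The first claim follows on taking $M(y)=K(y)I_{[|h_ny|\le1]}$, because the rest of $K$ contributes at most twice its mass.

For the second claim, let $L$ be the density with characteristic function $(1-|t|)_+$. The Fourier transform of $M=2L_{1/2}-L$ is one on $[-1,1]$, so $M*L=L$. Choose $\delta>0$ such that $\|M-K_s*M\|\le1/2$ for $s\le\delta$. Put $u=h_n/\delta$ and $\psi=L_u*\nu_n$. For all $h\le h_n$,
$$\|\psi-K_h*\psi\|=\|(M_u-K_h*M_u)*\psi\|\le\|\psi\|/2 .$$
Therefore $S_n(h)\ge\|K_h*\psi\|\ge\|\psi\|/2$.

Since $f$ is bounded and continuous, Lindeberg's theorem shows that $\sqrt{nu}\,\psi(x)$ is asymptotically normal with mean zero and variance $f(x)\int L^2$. Fatou's lemma yields
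$$\liminf_{n\to\infty}\sqrt{nu}\;\mathbf E\|\psi\|\ge\left(\frac2\pi\int L^2\right)^{1/2}\int\sqrt f>0 .$$
The variance of $\|\psi\|$ is at most $2/n=o(1/(nu))$, and Chebyshev's inequality finishes the proof. $\square$

LEMMA 3. *Under (i), for all $h>0$ and $g\in\mathcal G$,*
$$S_n(h)\le(k+1)\big(\|f_{nh}-g\|+d(h)\big)+2k\Delta_n .\tag{2}$$
*Moreover,*
$$\max(J_n,J_n^*)\le(k+1)D_n+kB(H)+2k\Delta_n .\tag{3}$$

PROOF. Let $g,\gamma\in\mathcal G$ have distribution functions $G,\Gamma$. Integrating over the intervals of constant sign gives $\|g-\gamma\|\le2k\sup|G-\Gamma|$. The distribution functions of $f_{nh}$ and $K_h*f$ differ by at most $\Delta_n$. Hence
$$\|g-\gamma\|\le k\big(\|f_{nh}-g\|+2\Delta_n+\|K_h*f-\gamma\|\big).$$
For (2), insert this in $S_n(h)\le\|f_{nh}-g\|+\|g-\gamma\|+\|\gamma-K_h*f\|$ and minimize over $\gamma$. For (3), take $(g,h,\gamma)=(g_n,H,f)$ and use $J_n\le J_n^*+D_n$. $\square$

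The next lemma says that a small visible bias forces a large smoothing factor.

LEMMA 4. *Let $f$ be regular and assume (i). Suppose that $h_n\to0$, $nh_n\to\infty$, and*
$$\sup_{h\le h_n}d(h)+\mathbf P\{|h_nY|>1\}=O\big((nh_n)^{-1/2}\big).$$
*Then $D_n\le C(nh_n)^{-1/2}$ and $H\ge ch_n$ with high probability.*

PROOF. The first claim follows from Lemma 2 and $D_n\le d(h_n)+S_n(h_n)+1/n$. By (2), there is then a constant $C_1$ such that, with high probability, $H\le h_n$ implies $S_n(H)\le C_1(nh_n)^{-1/2}$. Now fix $\epsilon\in(0,1)$ and apply Lemma 2 to $\epsilon h_n$. With high probability, $H\le\epsilon h_n$ implies $S_n(H)\ge c(n\epsilon h_n)^{-1/2}$. For $\epsilon<(c/C_1)^2$, the two bounds are incompatible. $\square$

LEMMA 5. *Put $V_j=V(2^{-j})=\mathbf E\min(4^j,Y^2)$. For every kernel and every $p>1$,*
$$\sum_{j\ge0}4^ja(2^{-j})V_j^{-p}<\infty .$$

PROOF. Let $q_i=4^i\mathbf P\{|Y|>2^i\}$, and note that $V_i-V_{i-1}\ge3q_i/4$. From
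$$\min(8^j,|Y|^3)\le1+\sum_{0\le i<j}8^{i+1}I_{[|Y|>2^i]}$$
we obtain $4^ja(2^{-j})\le2^{-j}+8\sum_{0\le i<j}2^{i-j}q_i$. As $V_j$ is nondecreasing in $j$, the series is at most
$$2V_0^{-p}+8\sum_{i\ge0}q_iV_i^{-p}\le2V_0^{-p}+\frac{32}3\int_{V_{-1}}^\infty v^{-p}\,dv<\infty.\qquad\square$$

We can now prove part I. Define $h_n$ as the unique solution of
$$\sqrt{h_n}\,a(h_n)=n^{-1/2}.\tag{4}$$
Then $h_n\downarrow0$ and $nh_n\to\infty$. By Lemmas 1(c) and 4, with high probability,
$$H\ge ch_n,\qquad D_n\le C\,a(h_n).\tag{5}$$
Since $\sqrt n\,b(h_n)\ge h_n^{-1/2}\to\infty$, Lemma 1(a) gives $J_n\ge\rho_n\stackrel{\rm def}{=}c\,b(h_n)$ with high probability.

Let $N_j$ be the set of $n$ with $2^{-j-1}<h_n\le2^{-j}$. Applying (4) to its smallest member, if there is one, we get
$$\sum_{n\in N_j}n^{-3/2}\le3\cdot2^{-j/2}a(2^{-j}).$$
Also, $b(h_n)\ge4^{-j-1}V_j$ on $N_j$. Therefore
$$\sum_{j\ge0}\sum_{n\in N_j}n^{-3/2}\rho_n^{-5/4}\le C\sum_{j\ge0}4^ja(2^{-j})V_j^{-5/4}<\infty .$$
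Apart from finitely many terms, the left side is $\Sigma_{5/4}(\rho)$. Its terms with indices from $n$ to $2n$ add up to at least $c(n^{2/5}\rho_n)^{-5/4}$, so $n^{2/5}\rho_n\to\infty$. If $J_n=O_P(r_n)$, then $\rho_n=O(r_n)$, and so $\Sigma_{5/4}(r)<\infty$.

Finally, if $\mathbf EY^2<\infty$, dominated convergence gives $a(h)/h^2\to0$ and $b(h)/h^2\to\mathbf EY^2$ as $h\to0$. By (5), $|J_n^*-J_n|\le D_n=o_P(\rho_n)$. This proves part I. $\square$

## 4. Echo kernels.

Take positive numbers $\ell_1,\ell_2,\ldots$ with
$$\sum_j\ell_j\le1,\qquad\frac23\le\frac{\ell_{j+1}}{\ell_j}\le\frac32,$$
and put $w_j=4^{-j}\ell_j$. Let $Z$ take each of the values $\pm2^j$, $j\ge1$, with probability $w_j$, and be zero otherwise. Let $U$ be independent of $Z$, with the Epanechnikov density $\frac34(1-u^2)_+$. We call the density $K$ of $Y=U+Z$ an *echo kernel*.

This kernel is symmetric and has finite variance. Its bumps do not overlap and $\sum16^jw_j^2<\infty$. Hence
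$$K\text{ is absolutely continuous},\qquad\int(1+y^2)K^2+\int(1+y^4)K'^2<\infty.\tag{6}$$
Let $A_m=[|Z|<2^m]$, $m\ge1$. Since $1/6\le w_{j+1}/w_j\le3/8$, comparison with geometric series gives
$$\mathbf P\{A_m^c\}\le4w_m,\qquad\mathbf E|Y|^3I_{A_m}\le C\,8^mw_m .\tag{7}$$
Together with $\mathbf P\{|Y|\ge2^m\}\ge w_m$, this shows that $w_m\le a(2^{-m})\le Cw_m$. In particular, $a(2^ih)\ge c\,2^ia(h)$ whenever $i\ge0$ and $2^ih\le1/2$. So, for any numbers $s_n\to0$,
$$a(H)=O_P(a(s_n))\quad\text{implies}\quad H=O_P(s_n).\tag{8}$$

LEMMA 6. *Let $p\ge1$, $1>r_n\downarrow0$ and $\Sigma_p(r)<\infty$. There is an echo kernel such that, for all $n$,*
$$r_n^{p-1}a(\sqrt{r_n})\ge c\,n^{-2p/5}.\tag{9}$$

PROOF. For $n=2^i$, $i\ge0$, put $\theta_i=(n^{2/5}r_n)^{-p}$, and define the integer $j_i\ge1$ by $2^{-j_i}\le\sqrt{r_n}<2^{1-j_i}$. Since $r_n$ is monotone, $\sum\theta_i\le C\,\Sigma_p(r)$. For small $\epsilon>0$, the numbers
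$$\ell_j=\epsilon\sum_i\theta_i(2/3)^{|j-j_i|}$$
therefore define an echo kernel. At $n=2^i$ we have $a(\sqrt{r_n})\ge w_{j_i}\ge\epsilon r_n\theta_i/4$, which is (9). The left side of (9) is nonincreasing in $n$, so the inequality extends to all $n$ with a smaller constant. $\square$

The next lemma reverses the inequality of Lemma 1(c). The echoes put a row of bumps in the tail of $K_h*f$, and no member of $\mathcal G$ can follow more than a fixed number of them.

LEMMA 7. *If $K$ is an echo kernel and (ii) holds, then $d(h)\ge c\,a(h)$ for all $h>0$.*

PROOF. Let $R_0>\max(1,4x^*)$ be a constant to be fixed below. Let $m$ be the smallest integer $m\ge4$ with $R\stackrel{\rm def}{=}h2^m\ge R_0$. Write $K_h*f=u+v$, where
$$u(x)=\mathbf Ef(x-hY)I_{A_m},\qquad v(x)=\mathbf Ef(x-hY)I_{A_m^c}.$$
Put $t=h^2\mathbf EY^2I_{A_m}/2$. On $A_m$ we have $|hY|\le9R/16$, and by symmetry $\mathbf EYI_{A_m}=0$. Taylor's formula and (7) give
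$$\int_{7R/8}^\infty|u-f-tf''|\le\epsilon(R)\,w_m,\qquad\epsilon(R)\stackrel{\rm def}{=}4\mathbf P\{|X|>R/4\}+CR^3\int_{R/4}^\infty|f'''|.\tag{10}$$
By (ii), we may fix $R_0$, independently of $h$, so that for all $R\ge R_0$,
$$\epsilon(R)\le12^{-k}/16,\qquad\mathbf P\{|X|\le R/16\}\ge1/2 .$$
Put $\eta=12^{-k}w_m$. The bound in (10) is then at most $\eta/16$.

For $m\le j\le m+k$, let $x_j=h2^j$ and
$$W_j=\left[\tfrac78x_j,\tfrac98x_j\right],\qquad W_j'=\left[\tfrac{11}8x_j,\tfrac{13}8x_j\right].$$
These intervals are disjoint, lie in $[7R/8,\infty)$, and occur in the order $W_m,W_m',W_{m+1},\ldots$. Since $|hU|\le R/16$, the event $[Z=2^j,\ |X|\le R/16]$ puts $X+hY$ in $W_j$. On the other hand, every possible value of $hZ$ is at distance at least $3R/8$ from $W_j'$. Thus
$$\int_{W_j}v\ge\frac{w_j}2,\qquad\int_{W_j'}v\le4w_m\mathbf P\{|X|>R/4\}\le\frac\eta{16}.$$

Take $s=\eta/R$. The integral of this constant over $W_j$ or $W_j'$ is $2^{j-m}\eta/4$. It lies between $\eta/4$ and $w_j/4$, because $w_j\ge6^{-k}w_m$. By (10), the function $q=K_h*f-f-tf''-s$ satisfies
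$$\int_{W_j}q\ge\frac{w_j}4-\frac\eta{16}\ge\frac\eta8,\qquad\int_{W_j'}q\le\frac\eta{16}+\frac\eta{16}-\frac\eta4=-\frac\eta8 .$$
Suppose that some $g\in\mathcal G$ had $\|g-K_h*f\|<\eta/8$. Then the integrals of $g-f-tf''-s$ over our $2k+2$ intervals would alternate strictly in sign, contrary to (ii). Hence $d(h)\ge12^{-k}w_m/8$.

It remains to compare $w_m$ with $a(h)$. If $m=4$, use $a(h)\le1$. If $m>4$, then $h<2R_02^{-m}$, and $a(h)\le(2R_0)^3a(2^{-m})\le Cw_m$. $\square$

## 5. Proof of Theorem 1: the upper bound.

We need one more estimate of the variation.

LEMMA 8. *Let $f$ be regular and let $K$ satisfy (6). If $h_n\log^2n\to0$, then $\sup_{h\ge h_n}S_n(h)=O_P((nh_n)^{-1/2})$. Consequently,*
$$d(H)\,I_{[H\ge h_n]}\le D_n+O_P\big((nh_n)^{-1/2}\big).\tag{11}$$

PROOF. For $h\ge1$, integration by parts gives $S_n(h)\le\|K'\|\,\|F_n-F\|$. Put $p(x)=\min(F(x),1-F(x))$. Then $p(x)\le\min(1,\mathbf EX^2/x^2)$, and
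$$\mathbf E\|F_n-F\|\le\int\min\big(2p,\sqrt{p/n}\big)=O(n^{-1/2}\log n).$$
For $h\le1$, we have $K_h=K+\int_h^1M_s\,ds/s$, where $M(y)=(yK(y))'$. By (1) and (6),
$$\mathbf E\sup_{h_n\le h\le1}S_n(h)\le\mathbf ES_n(1)+\int_{h_n}^1\frac C{\sqrt{ns}}\,\frac{ds}s=O\big((nh_n)^{-1/2}\big).$$
Finally, (11) follows from $d(H)\le D_n+S_n(H)$. $\square$

To prove part II, we may rescale $r$ so that $r_1<1$. Take the kernel of Lemma 6 with $p=5/4$, and define $h_n$ by (4). Inequality (9) says that $\sqrt s\,a(s)\ge cn^{-1/2}$ at $s=\sqrt{r_n}$. As $a$ is nondecreasing, $h_n=O(\sqrt{r_n})$. Also $h_n=O(n^{-1/7})$, because $a(h)\ge h^3a(1)$ for $h\le1$. So Lemma 8 applies.

Lemma 7, (5) and (11) give $a(H)=O_P(a(h_n))$. By (8), $H=O_P(h_n)$. Since $a(h)\le b(h)\le h^2\mathbf EY^2$, Lemma 1(b) and (3) yield
$$J_n+J_n^*=O_P\big(a(h_n)+h_n^2\big)=O_P(r_n).\qquad\square$$

## 6. When condition (iii) fails.

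One might expect the classes satisfying (iii) to be the hardest. In fact, a class that absorbs the bias only at isolated values of $h$ can be worse, because it draws $H$ towards those values. This changes the exponent in the test.

THEOREM 2. *Let $r_n\downarrow0$. The following are equivalent.*

*(a) $\Sigma_1(r)<\infty$.*

*(b) Some echo kernel gives $J_n+J_n^*=O_P(r_n)$ whenever $f\in\mathcal G$ is regular and (i) and (ii) hold.*

*(c) For the standard normal density $f$, some kernel gives $J_n=O_P(r_n)$ for every class of normal densities that contains $f$.*

*(d) Statement (c) holds for $J_n^*$ in place of $J_n$, with a kernel of finite variance.*

So $n^{-2/5}(\log n)^q$ can be attained in all these classes by a single kernel exactly when $q>1$.

PROOF. Assume (a), with $r_1<1$, and take the kernel of Lemma 6 with $p=1$. Comparison with the pair $(f,n^{-1/5})$ shows that $D_n=O_P(n^{-2/5})$. When $H<n^{-1/5}$, we have $a(H)\le Cn^{-2/5}$. Otherwise we use Lemma 7 and (11) with $h_n=n^{-1/5}$. In both cases,
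$$a(H)=O_P(n^{-2/5})=O_P\big(a(\sqrt{r_n})\big).$$
By (8), $H^2=O_P(r_n)$, and by (9), $n^{-2/5}=O(r_n)$. Now (b) follows from (3) and Lemma 1(b).

By Section 7, (b) implies (c) and (d). Assume then that $K$ satisfies (c) or (d), and let $f$ be standard normal. We derive (a) in three steps.

*Step 1: the error of the best smoothing factor.* Define $u_n$ and $\lambda_n$ by
$$\lambda_n=b(u_n)=(nu_n)^{-1/2}.$$
Both tend to zero, and $\lambda_n=n^{-2/5}V(u_n)^{1/5}$. We claim that for some $c_0>0$, with high probability,
$$\inf_{h>0}\|f_{nh}-f\|\ge c_0\lambda_n .\tag{12}$$
Apply (2) to the class of all normal densities, with $k=2$ and $g=f$. Fix $\delta\in(0,1)$. By Lemmas 1(c) and 2, with high probability,
$$3\inf_{h\le\delta u_n}\|f_{nh}-f\|\ge(c\,\delta^{-1/2}-C)\lambda_n-4\Delta_n .$$
Choose $\delta$ small, and use Lemma 1(a) for $h>\delta u_n$. As $\sqrt n\,\lambda_n\to\infty$, this proves (12).

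It follows that $\lambda_n=O(r_n)$. In case (d), we use here that $J_n^*/J_n\to1$ in the full normal class, by Theorem 1.

*Step 2: a convergent series.* By Lemmas 1(c) and 2, there is a constant $C_0$ such that, whenever $s_n\to0$ and $ns_n\to\infty$, with high probability
$$\|f_{ns_n}-\gamma_{s_n}\|\le C_0\big(a(s_n)+(ns_n)^{-1/2}\big).\tag{13}$$
Here $\gamma_{s_n}$ is a normal density. Put $\epsilon=c_0/(2C_0)$. For large $n$, let $s_n$ be the smallest $s\ge u_n$ with $a(s)\ge\epsilon\lambda_n$. Then $s_n\to0$ and
$$n^{-2/5}=\lambda_nV(u_n)^{-1/5}\le\epsilon^{-1}a(s_n)V(s_n)^{-1/5}.$$
The sum of $n^{-7/5}$ over all $n$ with $2^{-j-1}<s_n\le2^{-j}$ is therefore at most $Ca(2^{-j})V_j^{-1/5}$. For these $n$, $b(s_n)\ge4^{-j-1}V_j$. Lemma 5 with $p=6/5$ gives
$$\sum_nn^{-7/5}/b(s_n)<\infty .$$
To obtain (a), it suffices to show that $b(s_n)=O(r_n)$.

*Step 3: an unfavorable class.* Suppose that $b(s_n)/r_n\to\infty$ along a subsequence $(n_i)$, to which we now restrict $n$. Then $b(s_n)/b(u_n)\to\infty$, and so $s_n/u_n\to\infty$. Hence $a(s_n)=\epsilon\lambda_n$ eventually, and $(ns_n)^{-1/2}=o(\lambda_n)$.

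Put $\gamma^{(i)}=\gamma_{s_{n_i}}$ and $e_i=\|\gamma^{(i)}-f\|$. Then $e_i\to0$. By Lemma 1, $e_i\ge c\,b(s_{n_i})-C\lambda_{n_i}$, so $e_i/r_{n_i}\to\infty$. Pass to a further subsequence on which
$$e_{i+1}\le\min(e_i,\ c_0\lambda_{n_i}/4),$$
and take $\mathcal G=\{f,\gamma^{(1)},\gamma^{(2)},\ldots\}$.

At $n=n_i$, the following hold with high probability. By (13), $D_n\le(c_0/2+o(1))\lambda_n$. By (12), each of $f,\gamma^{(i+1)},\gamma^{(i+2)},\ldots$ is at distance at least $3c_0\lambda_n/4$ from every $f_{nh}$. So $g_n$ is one of $\gamma^{(1)},\ldots,\gamma^{(i)}$. Therefore $J_n^*\ge e_i$ and $J_n\ge e_i-D_n$. Neither error is $O_P(r_n)$, a contradiction. $\square$

## 7. Sufficient conditions for (i) and (ii).

Call $\mathcal G$ *elementary* if it is contained in a family $\{g_\theta:\theta\in\mathbb R^m\}$ in which $g_\theta(x)$ is given by one finite formula in $(\theta,x)$. The formula may use real constants, arithmetic operations, $\exp$, $\log$, $\arctan$, the restrictions of $\sin$ and $\cos$ to fixed bounded intervals, and case distinctions by inequalities. Normalizing constants may be counted among the parameters.

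LEMMA 9. *If $\mathcal G$ is elementary, then (i) and (ii) hold for every $f\in\mathcal G$.*

PROOF. The family is definable in the real field with exponentiation and restricted analytic functions, which is o-minimal (van den Dries and Miller, 1994). We use two standard consequences (van den Dries, 1998, Chapters 3 and 7). First, the sets in a definable family of subsets of the line have a bounded number of components. Second, a definable function of one variable is three times continuously differentiable on some interval $(x^*,\infty)$, where it and these derivatives are definable and monotone.

Apply the first fact to the sets $\{g_\theta>g_{\theta'}\}$ and $\{x>x^*:g_\theta-f-tf''>s\}$. This gives both bounds on sign changes.

As $f$ is integrable and eventually monotone, $f(R)=o(1/R)$. For some $\xi\in(R/3,R)$,
$$f''(\xi)=9R^{-2}\big(f(R)-2f(2R/3)+f(R/3)\big)=o(R^{-3}).$$
Being eventually monotone, $f''$ must tend to zero. Thus, for large $R$,
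$$\int_R^\infty|f'''|=|f''(R)|\le|f''(\xi)|=o(R^{-3}).\qquad\square$$

The lemma covers the parametric classes listed by Cao and Devroye (1996): the normal, gamma, Pearson and Burr classes, and the exponentials of polynomials of bounded degree. It also covers their finite unions, and their mixtures with a bounded number of components.

For an explicit kernel, take
$$\ell_j=\frac1{(j+5)\log^2(j+5)}.$$
For large $n$, (9) then holds with $r_n=n^{-2/5}\big(\log n\,(\log\log n)^2\big)^{1/p}$, both for $p=1$ and for $p=5/4$. This one kernel gives
$$J_n+J_n^*=O_P\big(n^{-2/5}\log n\,(\log\log n)^2\big)$$
at every regular member of every elementary class. In normal and normal mixture classes, it gives $O_P\big(n^{-2/5}(\log n)^{4/5}(\log\log n)^{8/5}\big)$.

## 8. $\mathcal G$ is the class of normal densities.

For comparison, we find the exact rates of some familiar kernels. Let $f$ be standard normal, and let $K$ be symmetric and satisfy (6). In the proof of Lemma 1(c), the third moments now vanish and $\mathbf EN^4\le3\mathbf ET^4$. One more Taylor term gives
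$$d(h)\le C\,\mathbf E\min(1,|hY|^4).$$

For a lower bound, note that a normal characteristic function $\phi$ satisfies $|\phi(2t)|=|\phi(t)|^4$. Compare $\phi$ with the characteristic function of $K_h*f$ at $t\le1$ and at $2t$. As $x^4$ has Lipschitz constant 4 on $[0,1]$,
$$5e^2d(h)\ge\sup_{0<s\le h}\big|\,|\chi(2s)|-\chi(s)^4\big| .$$
With $\beta=1-\chi(s)\le2b(s)$, we have, as $s\to0$,
$$\chi(2s)-\chi(s)^4=2\mathbf E(1-\cos sY)^2-6\beta^2+O(\beta^3).$$
If $\mathbf EY^4<\infty$, this equals $\kappa_4s^4/2+o(s^4)$, where $\kappa_4=\mathbf EY^4-3(\mathbf EY^2)^2$. If $K$ is Student's density with $\alpha\in[1,4)$ degrees of freedom, the first term is of order $s^\alpha$ and the others are $o(s^\alpha)$.

Thus $d(h)\asymp\min(1,h^\alpha)$, where we put $\alpha=4$ when $\kappa_4$ is finite and nonzero. Let $h_n=n^{-1/(2\alpha+1)}$. By Lemmas 4 and 8, both $H/h_n$ and $h_n/H$ are bounded in probability. By Lemma 1 and (3), $J_n$ has the exact order $b(h_n)$ in the same sense.

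| Kernel | Order of $H$ | Order of $J_n$ |
|---|---|---|
| $\kappa_4$ finite and nonzero, e.g. Epanechnikov | $n^{-1/9}$ | $n^{-2/9}$ |
| Student, $2<\alpha<4$ | $n^{-1/(2\alpha+1)}$ | $n^{-2/(2\alpha+1)}$ |
| Student, $\alpha=2$ | $n^{-1/5}$ | $n^{-2/5}\log n$ |
| Student, $1<\alpha<2$ | $n^{-1/(2\alpha+1)}$ | $n^{-\alpha/(2\alpha+1)}$ |
| Cauchy | $n^{-1/3}$ | $n^{-1/3}$ |

In the first three rows $D_n=o_P(J_n)$, so $J_n^*$ has the same order as $J_n$. The Cauchy kernel, which Cao and Devroye suggested for this class on grounds of consistency, beats the Epanechnikov kernel by a power of $n$. Student's kernel with two degrees of freedom is better still, and misses the threshold of Theorem 1 by a factor $(\log n)^{1/5}$.
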